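# Beyond value convexity: a classification of well-posed smooth recursive preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which families of recursive aggregators, assumed $C^3$ with positive partial derivatives, support the standard optimality theory in every bounded dynamic program built from them and from lotteries with terminal payoffs. For programs with a strict upper solution, it is necessary and sufficient that the aggregators and lotteries be all nonexpansive, or all order convex, after a single change of utility scale. For programs with strict upper and lower solutions there are exactly two further possibilities. One is order concavity. The other is a cross-ratio condition, governed by the Schwarzian derivative, that allows convex and concave aggregators to be combined. Outside these four classes, deciding uniqueness of the Bellman solution is coNP-hard, provided the family is efficiently computable and contains the identity.

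**Keywords:** Dynamic programming, Recursive preferences, Schwarzian derivative

## 1. Introduction

Recursive preferences let a Markov decision process distinguish attitudes to risk, ambiguity and intertemporal substitution (Epstein & Zin, 1989; Klibanoff et al., 2009; Kreps & Porteus, 1978). They also make lifetime value the solution of a nonlinear equation, which can have several solutions. Uniqueness is usually obtained from contraction (Bertsekas, 2018; Blackwell, 1965) or from curvature (Bloise & Vailakis, 2018; Marinacci & Montrucchio, 2010). Using a theorem of Du (1990), Ren and Stachurski (2021) derived a full optimality theory from convexity and a strict upper solution, or from concavity and a strict lower solution.

These results leave open whether contraction and curvature are merely convenient or are the only general mechanisms available. We answer this question for smooth, strictly increasing aggregators. We fix a family of them and require uniqueness in every bounded program assembled from the family and from lotteries with terminal payoffs. Under the boundary condition that Ren and Stachurski use for maximization, nonexpansiveness and order convexity are the only possibilities, up to a change of scale. When both boundary conditions are strict, there are exactly four (Theorem 4). The fourth covers families that are not nonexpansive, convex or concave in any scale. Outside the four classes, under a computability assumption, even testing an individual program for uniqueness is coNP-hard (Theorem 6).

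Recent work extends the sufficient conditions (Jaśkiewicz & Nowak, 2026; Montrucchio & Stanca, 2026), transfers them by changes of variable (Stachurski & Zhang, 2026), or takes stability of the policy operators as a hypothesis (Peng et al., 2026; Sargent & Stachurski, 2025). Exact conditions are known for Epstein–Zin utility (Borovička & Stachurski, 2020). Converses to Banach's theorem, such as Bessaga (1959), supply an unstructured metric for a single map. Here the aggregators are not parametric, and one utility scale must serve all programs.

The proof examines the first, second and third derivatives of feedback loops. The resulting conditions correspond to the translation, affine and projective groups in Lie's classification of group actions on the line. Other borrowed ideas are credited where they are used.

## 2. General results

### 2.1. Preliminaries

Utility takes values in an open interval $I\subset\mathbb R$. An *aggregator* is a $C^3$ function $f$ with strictly positive partial derivatives, mapping a product of open subintervals of $I$ into $I$. A *specification* $\mathcal F$ is any set of aggregators. Their domains and numbers of arguments may differ. The *mixtures* are the aggregators $\theta z_1+(1-\theta)z_2$ on $I^2$ with $0<\theta<1$. Let $\mathcal F^*$ be $\mathcal F$ together with the mixtures.

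A *scale* is a $C^1$ function $\varphi:I\to\mathbb R$ with $\varphi'>0$. For $p,q\geqslant0$, put

$$M_1(p,q)=1,\qquad M_2(p,q)=q,\qquad M_3(p,q)=p,\qquad M_4(p,q)=\frac{pq}{p+q},$$

with $M_4(0,0)=0$. A *gauge of type $j$* is a concave function on $\{(l,z,u)\in I^3:l\leqslant z\leqslant u\}$ of the form

$$K(l,z,u)=\frac{M_j\big(\varphi(z)-\varphi(l),\ \varphi(u)-\varphi(z)\big)}{\varphi'(z)}\tag{1}$$

for some scale $\varphi$. We say that $\mathcal F$ *admits* $K$ if

$$\sum_i\partial_if(z)\,K(l_i,z_i,u_i)\leqslant K\big(f(l),f(z),f(u)\big)\tag{2}$$

for all $f\in\mathcal F$ and all vectors $l\leqslant z\leqslant u$ in the domain of $f$. Concavity of $K$ is precisely (2) for the mixtures.

To interpret (2), write $F=\varphi\circ f\circ\varphi^{-1}$, with $\varphi^{-1}$ acting coordinatewise. Then (2) is the same inequality for $F$ in the identity scale.

- Type 1 says $\sum_i\partial_iF\leqslant1$, so $F$ is nonexpansive in the supremum norm. With $\varphi=\log$, this is subhomogeneity of $f$.
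- Type 2 says that $F$ is *order convex*, meaning convex on each segment with ordered endpoints.
- Type 3 says that $F$ is order concave.
- Type 4 says that $F$ does not expand the cross-ratio distances of order intervals.

For a scalar function $g$ with $g'\neq0$, define

$$Ng=\frac{g''}{g'},\qquad Sg=\frac{g'''}{g'}-\frac32\Big(\frac{g''}{g'}\Big)^2 .$$

The operator $N$ vanishes on affine maps, and the Schwarzian derivative $S$ vanishes on Möbius maps. For $(D,r)=(N,1)$ or $(S,2)$,

$$D(g\circ h)=(Dg\circ h)\,(h')^r+Dh.\tag{3}$$

The next lemma is a multivariate form of the real Schwarz lemma of interval dynamics (de Melo & van Strien, 1993).

**Lemma 1.** *Let $F$ be $C^3$ with positive partial derivatives on an open box. Suppose $S(F\circ\gamma)\geqslant0$ for every curve $\gamma$ in the box whose coordinates are increasing Möbius maps. Then $F$ satisfies (2) with type 4 and the identity scale.*

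**Proof.** Let $G$ be $C^3$ on $[0,1]$ with $G'>0$ and $SG\geqslant0$. The function $h=(G')^{-1/2}$ satisfies $h''=-\frac12h\,SG$. Hence it is concave and lies below its tangent $h_0+h_1(t-\frac12)$ at $\frac12$. Put $p=G(\frac12)-G(0)$ and $q=G(1)-G(\frac12)$. Integrating $G'=h^{-2}$ gives

$$1/p\leqslant2h_0^2-h_0h_1,\qquad 1/q\leqslant2h_0^2+h_0h_1 .$$

Adding these yields $G'(\frac12)\leqslant4M_4(p,q)$, with equality if $SG=0$.

If $l_i<z_i<u_i$ for all $i$, let $\gamma_i$ be the Möbius map taking $0,\frac12,1$ to $l_i,z_i,u_i$. Apply the equality to each $\gamma_i$ and the inequality to $F\circ\gamma$. This gives (2). The remaining cases follow by continuity. ∎

### 2.2. A dynamic decision problem

Let the state space $\mathsf X$ and action space $\mathsf A$ be separable metric spaces. Let $\Gamma(x)$ be the set of feasible actions at $x$. A *lottery* is a functional

$$Lv=\beta\int v\,\mathrm dP+(1-\beta)y,$$

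where $P$ is a probability measure on $\mathsf X$, $0\leqslant\beta<1$, and $y\in I$ is a terminal payoff. When $I=\mathbb R$, this is an arbitrary reward plus a discounted expectation.

A *program over $\mathcal F$* assigns to each feasible pair $(x,a)$ an aggregator $f\in\mathcal F$ and lotteries $L_1,\dots,L_k$, and sets

$$H(x,a,v)=f(L_1v,\dots,L_kv).\tag{4}$$

It also specifies continuous bounds $w_1\leqslant w_2$. Let $\mathcal V$ be the Borel functions between them, and $\mathcal C$ the continuous ones. We require the following.

**(A1)** $\Gamma$ is continuous, with nonempty compact values.

**(A2)** Expression (4) is defined for all $v\in\mathcal V$. It is Borel in $(x,a)$, and continuous in $(x,a)$ when $v\in\mathcal C$.

**(A3)** The terminal payoffs and the values of $w_1,w_2$ lie in a compact interval $J\subset I$, and all lotteries have $\beta\leqslant\bar\beta<1$. Both $J$ and $\bar\beta$ may depend on the program.

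**(A4)** There are $\varepsilon_1,\varepsilon_2\geqslant0$ such that, for all feasible $(x,a)$,

$$w_1(x)+\varepsilon_1\leqslant H(x,a,w_1),\qquad H(x,a,w_2)\leqslant w_2(x)-\varepsilon_2 .$$

The program is *upper strict* if $\varepsilon_2>0$, *lower strict* if $\varepsilon_1>0$, and *doubly strict* if both hold. The first two are the boundary conditions in Assumptions 2.1 and 2.2 of Ren and Stachurski (2021).

### 2.3. Policies

A policy $\sigma$ is a Borel selection from $\Gamma$. Define $T_\sigma v(x)=H(x,\sigma(x),v)$ on $\mathcal V$, and $Tv(x)=\max_{a\in\Gamma(x)}H(x,a,v)$ on $\mathcal C$. An operator is *geometrically stable* if it has a unique fixed point and every orbit converges to it at a geometric rate in the supremum norm.

We call a program *well posed* if the following hold, for maximization and likewise for minimization:

1. Each $T_\sigma$ is geometrically stable on $\mathcal V$, with fixed point $v_\sigma$.
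2. $T$ is geometrically stable on $\mathcal C$, with fixed point $v^*=\sup_\sigma v_\sigma$.
3. An optimal policy exists, and $\sigma$ is optimal if and only if $T_\sigma v^*=Tv^*$.

Say that type 1 *matches* every program, type 2 the upper strict programs, type 3 the lower strict programs, and type 4 the doubly strict programs.

**Proposition 2.** *If $\mathcal F$ admits a gauge, then every program over $\mathcal F$ matched by its type is well posed. For types 2, 3 and 4 this remains true when lotteries with $\beta=1$ are allowed.*

For types 2–4, the proof uses the principle that mapping a domain strictly inside itself contracts its intrinsic metric (Birkhoff, 1957; Earle & Hamilton, 1970).

**Proof.** All the operators take values in $\mathcal V'=[w_1+\varepsilon_1,w_2-\varepsilon_2]\subset\mathcal V$. Put $K_x(t)=K(w_1(x),t,w_2(x))$. For types 1, 2 and 3 respectively, $1/K_x$ has the antiderivative

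$$\Lambda_x=\varphi,\qquad \Lambda_x=-\log\big(\varphi(w_2(x))-\varphi\big),\qquad \Lambda_x=\log\big(\varphi-\varphi(w_1(x))\big).$$

For type 4, take the sum of the last two. Because the type matches, $K_x(v(x))$ is bounded above and away from zero, uniformly over $x$ and $v\in\mathcal V'$. Hence

$$d(v,v')=\sup_x|\Lambda_x(v(x))-\Lambda_x(v'(x))|$$

is bounded above and below by constant multiples of $\|v-v'\|$ on $\mathcal V'$.

Fix $(x,a)$ and write $Hv$ for $H(x,a,v)$. We claim that some $\lambda<1$, independent of $x$, $a$ and $v\in\mathcal V'$, satisfies

$$\sum_i\partial_if(L_1v,\dots,L_kv)\,\beta_i\!\int K_{x'}(v(x'))\,P_i(\mathrm dx')\leqslant\lambda K_x(Hv).\tag{5}$$

Since $K$ is concave and continuous, Jensen's inequality gives

$$\beta_i\int K_{x'}(v(x'))\,P_i(\mathrm dx')\leqslant K(L_iw_1,L_iv,L_iw_2)-(1-\beta_i)K(y_i,y_i,y_i).$$

For type 1, $K=1/\varphi'$ is bounded above and away from zero on $J$. By (A3), the right side is at most $\lambda/\varphi'(L_iv)$ for a fixed $\lambda<1$. Now (2) gives (5).

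For the other types, (2) bounds the left side of (5) by $K(Hw_1,Hv,Hw_2)$. If $\varepsilon_2>0$ and $\Delta$ is the length of $\varphi(J)$, then

$$\varphi(Hw_2)-\varphi(Hv)\leqslant\Big(1-\frac{\varepsilon_2\min_J\varphi'}{\Delta}\Big)\big(\varphi(w_2(x))-\varphi(Hv)\big).$$

The corresponding estimate for $\varphi(Hv)-\varphi(Hw_1)$ holds if $\varepsilon_1>0$. Thus every argument on which $M_j$ depends shrinks by a fixed factor. As $M_2,M_3,M_4$ are nondecreasing and homogeneous of degree one, (5) follows. This case does not use $\bar\beta<1$.

Join $v,v'\in\mathcal V'$ by the path $v_s$, $0\leqslant s\leqslant1$, along which each $\Lambda_x(v_s(x))$ is affine in $s$. Then $|\partial_sv_s(x)|\leqslant d(v,v')K_x(v_s(x))$. Differentiating under the integral and using (5) gives $|\partial_s\Lambda_x(Hv_s)|\leqslant\lambda d(v,v')$.

Each $\Lambda_x$ is increasing, so it commutes with maxima and minima. Therefore $T_\sigma$ contracts $d$ on $\mathcal V'$, and $T$ contracts $d$ on $\mathcal C\cap\mathcal V'$, which is invariant by Berge's theorem. Banach's theorem gives geometric stability.

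The rest follows Ren and Stachurski (2021). Let $\bar v=T\bar v$. The measurable maximum theorem provides $\sigma$ with $T_\sigma\bar v=\bar v$, so $\bar v=v_\sigma$. For any policy $\sigma'$, iterating $T_{\sigma'}\bar v\leqslant\bar v$ gives $v_{\sigma'}\leqslant\bar v$. Hence $\bar v=v^*$, and $v_{\sigma'}=v^*$ exactly when $T_{\sigma'}v^*=Tv^*$. Minimization is symmetric. ∎

### 2.4. Constructing a gauge

A *circuit* is a function of one variable obtained from the identity and the constants in $I$ by finitely many applications of members of $\mathcal F^*$. Its domain is an open interval, and compositions of circuits are circuits.

Fix $y_0\in I$. Derivatives of circuits are evaluated at $y_0$ unless stated otherwise. A *loop* is a circuit $g$ with $g(y_0)=y_0$. It is *neutral* if $g'=1$ and *expanding* if $g'>1$.

We repeatedly use one observation. Given $y,y'\in I$, the affine map of slope $\theta$ taking $y$ to $y'$ is a circuit for all small $\theta>0$, because $(y'-\theta y)/(1-\theta)\in I$.

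**Proposition 3.** *If there is no expanding loop, then $\mathcal F$ admits a gauge of type 1. If there is an expanding loop, then $\mathcal F$ admits*

*(a) a gauge of type 2, provided every neutral loop has $Ng\geqslant0$;*

*(b) a gauge of type 3, provided every neutral loop has $Ng\leqslant0$;*

*(c) a gauge of type 4, provided $Ng$ takes both signs on neutral loops and no neutral loop has $Ng=0$ and $Sg<0$.*

**Proof.** Suppose there is no expanding loop. Imitating the extremal norm of Rota and Strang (1960), set

$$m(y)=\sup\{g':g\text{ is a circuit with }g(y_0)=y\}.$$

An affine circuit from $y_0$ to $y$ shows that $m(y)>0$. Composing with one of slope $\theta$ from $y$ to $y_0$ shows that $m(y)\leqslant1/\theta$. The chain rule gives $\sum_i\partial_if(z)m(z_i)\leqslant m(f(z))$ for all $f\in\mathcal F^*$. In particular, $m$ is concave and hence continuous. Taking $\varphi'=1/m$ gives a gauge of type 1.

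Now suppose an expanding loop $h$ exists. Reflection, which replaces $I$ by $-I$ and $f(z)$ by $-f(-z)$, reduces (b) to (a). We prove (a) and (c) together, with $(D,r)=(N,1)$ in case (a) and $(D,r)=(S,2)$ in case (c).

*Step 1: the least distortion at large slopes.* Define

$$E(y,s)=\inf\{Dg/s^r:\ g\text{ is a circuit},\ g(y_0)=y,\ g'=s\},\qquad s>0.$$

Precomposition with $t\mapsto y_0+\theta(t-y_0)$, where $0<\theta\leqslant1$, multiplies the slope by $\theta$ and leaves $Dg/(g')^r$ unchanged. Hence $E(y,\cdot)$ is nondecreasing. Let $Q(y)=\lim_{s\to\infty}E(y,s)$.

Write $\mu=h'>1$. By (3), the $n$th iterate of $h$ satisfies

$$N(h^n)=Nh\,\frac{\mu^n-1}{\mu-1},\qquad S(h^n)=Sh\,\frac{\mu^{2n}-1}{\mu^2-1}.$$

Precomposing as above, we obtain a constant $B$ and, for every $s>0$, a loop $h_s$ with

$$h_s'=s,\qquad|Nh_s|\leqslant Bs,\qquad|Sh_s|\leqslant Bs^2 .$$

If $g(y_0)=y$ and $g'=s_0>0$, then $g_s=g\circ h_{s/s_0}$ has slope $s$ and satisfies

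$$Dg_s/s^r\leqslant(Dg+B)/s_0^r,\qquad Ng_s=O(s).\tag{6}$$

Such a $g$ exists, so $Q(y)<\infty$.

*Step 2: nearly optimal circuits.* Fix a real number $\alpha>Q(y)$ and, in case (c), any $c\in\mathbb R$. We claim that for all large $s$ there is a circuit $g$ with

$$g(y_0)=y,\qquad g'=s,\qquad Dg\leqslant\alpha s^r,\qquad\text{and, in case (c), }Ng=cs.\tag{7}$$

Choose $\alpha'\in(Q(y),\alpha)$, and then $s_0$ with $\alpha'+B/s_0^r<\alpha$. Since $E(y,s_0)<\alpha'$, we can apply (6) to a circuit of slope $s_0$ with $Dg<\alpha's_0^r$. This settles case (a).

In case (c), mix the identity with neutral loops having $N>0$ and $N<0$. This gives neutral loops realizing all values of $N$ in some interval $[-c_0,c_0]$, with $S$ bounded. By (3), both $N$ and $S$ add under composition of neutral loops. So for every $c'\in\mathbb R$ there is a neutral loop with $N=c'$ and $|S|\leqslant C(1+|c'|)$, where $C$ is a constant.

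Precompose $g_s$ with this loop for $c'=cs-Ng_s$, which is $O(s)$. The new circuit has $N=cs$. Its Schwarzian derivative has changed by only $O(s)$, which is negligible against $s^2$. This proves (7).

*Step 3: $Q\geqslant0$.* Otherwise use (7) with $\alpha<0$ and $c=0$. For large $s$, follow the resulting circuit by the affine circuit of slope $1/s$ taking $y$ to $y_0$. This leaves $N$ and $S$ unchanged and produces a neutral loop that the hypothesis forbids.

*Step 4: every aggregator respects $Q$.* Let $f\in\mathcal F^*$, and let $\gamma$ be a $C^{r+1}$ curve in its domain with

$$\gamma(0)=z,\qquad\gamma_i'(0)=s_i>0,\qquad D\gamma_i(0)=Q(z_i)s_i^r .$$

Put $s=(f\circ\gamma)'(0)$. We claim that

$$D(f\circ\gamma)(0)\geqslant Q(f(z))\,s^r.\tag{8}$$

Fix $\eta>0$. For large $\lambda$, use (7) to choose circuits $g_i$ with value $z_i$ and slope $\lambda s_i$, taking $\alpha=Q(z_i)+\eta$ and $c=N\gamma_i(0)/s_i$. At $t=0$, the function $g_i(y_0+t/\lambda)$ agrees with $\gamma_i$ through order $r$. Its derivative of order $r+1$ is at most $\gamma_i^{(r+1)}(0)+\eta s_i^{r+1}$.

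The derivative of order $r+1$ of $f\circ\gamma$ equals $\sum_i\partial_if\,\gamma_i^{(r+1)}$ plus terms involving only lower derivatives of $\gamma$. The circuit $f(g_1,\dots,g_k)$ therefore shows that

$$E(f(z),\lambda s)\leqslant D(f\circ\gamma)(0)/s^r+C'\eta,$$

with $C'$ independent of $\lambda$ and $\eta$. Letting $\lambda\to\infty$ and then $\eta\to0$ proves (8).

*Step 5: the scale.* Apply (8) to a mixture, with $\gamma_i(t)=z_i+t+Q(z_i)t^{r+1}/(r+1)!$. This shows that $Q$ is convex, hence continuous.

We can now solve $D\varphi=-Q$ on $I$ with $\varphi'>0$. In case (a), take $\varphi'=\exp(-\int Q)$. In case (c), take $\varphi'=\chi^{-2}$, where

$$\chi''=Q\chi/2,\qquad\chi(y_0)=1,\qquad\chi'(y_0)=0 .$$

Step 3 ensures that $\chi\geqslant1$. In both cases $\varphi$ is $C^{r+1}$.

For any such solution and any increasing scalar curve $\xi$, (3) gives $D(\varphi\circ\xi)=D\xi-Q(\xi)(\xi')^r$. So (8) says that $F=\varphi\circ f\circ\varphi^{-1}$ takes curves whose coordinates are increasing and have $D=0$ to functions with $D\geqslant0$.

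In case (a), $F$ is thus convex along strictly positive directions. Hence $\nabla F(z)\cdot(u-z)\leqslant F(u)-F(z)$ for all $u\geqslant z$, by continuity, and this is (2) with type 2. In case (c), Lemma 1 gives (2) with type 4. Since $\mathcal F^*$ includes the mixtures, $K$ is concave. ∎

### 2.5. Main result

**Theorem 4.** *Let $\mathcal F$ be a family of $C^3$ aggregators with positive partial derivatives, as in Section 2.1. Fix one row of the following table.*

| Class of programs over $\mathcal F$ | Types |
|---|---|
| upper strict | 1, 2 |
| lower strict | 1, 3 |
| doubly strict | 1, 2, 3, 4 |

*The following statements are equivalent.*

*(i) Every program in the class is well posed.*

*(ii) In every program of the class with finitely many states and one action, the Bellman equation has at most one solution in $\mathcal V$.*

*(iii) $\mathcal F$ admits a gauge of one of the listed types.*

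**Proof.** Proposition 2 gives (iii) ⇒ (i), and (i) ⇒ (ii) is immediate. Suppose (iii) fails. By reflection, it suffices to contradict (ii) in the first and third rows.

*Sign patterns.* In the first row, Proposition 3 yields a neutral loop with $g''(y_0)<0$. Then $g(t)<t$ for $t\neq y_0$ near $y_0$. Mix $g$ with a constant above $y_0$, giving the constant a small weight. For the new circuit, $g(t)-t$ has signs $-,+,-$ at some points $t_1<t_2<t_3$.

In the third row, Proposition 3 yields an expanding loop $h$ and a neutral loop $g$ with $g''(y_0)=0$ and $g'''(y_0)<0$. Choose $t_0<y_0<t_3$ so that $g'''<0$ on $[t_0,t_3]$ and both loops are defined there. Then $g(t_0)>t_0$ and $g(t_3)<t_3$. Replace $g$ by $(1-\eta)g+\eta h$ for small $\eta>0$. Its slope at $y_0$ exceeds one, so

$$g(t)-t\text{ has signs }+,-,+,-\text{ at points }t_0<t_1<t_2<t_3,\quad\text{and }g'''<0\text{ on }[t_0,t_3].\tag{9}$$

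*From a circuit to a program.* List the occurrences of members of $\mathcal F$ in the circuit in order of evaluation. Their outputs have the form

$$g_j(t)=f_j\big(A_j(t,g_1(t),\dots,g_{j-1}(t))\big),\qquad j=1,\dots,n,$$

where each coordinate of $A_j$ is a convex combination of its arguments and a constant in $I$. The output $g(t)$ is a combination of the same kind. After a small perturbation, which preserves the strict inequalities above, every combination puts positive weight on its constant.

Write $G=(g_1,\dots,g_n)$ and $g(t)=\theta t+(1-\theta)LG(t)$. Here $\theta<1$ and $L$ is a lottery on $\{1,\dots,n\}$. Then $LG(t)-t$ has the same sign as $g(t)-t$. Define

$$H(j,v)=f_j\big(A_j(Lv,v_1,\dots,v_{j-1})\big).$$

This has the form (4). The function $g$ has fixed points $t'\in(t_1,t_2)$ and $t''\in(t_2,t_3)$. Both $G(t')$ and $G(t'')$ solve the Bellman equation. They differ, because $LG(t')=t'$ and $LG(t'')=t''$.

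*The bounds.* Define recursively

$$w_2(j)=f_j\big(A_j(t_3,w_2(1),\dots,w_2(j-1))\big)+\varepsilon .$$

For small $\varepsilon>0$ this is well defined, $w_2\geqslant G(t_3)$, and $t''\leqslant Lw_2<t_3$. The argument of $f_j$ in $H(j,w_2)$ lies between its argument in $H(j,G(t''))$ and its argument in the last display. It therefore belongs to the domain of $f_j$, and $H(j,w_2)\leqslant w_2(j)-\varepsilon$.

In the first row, take $w_1=G(t')$. In the third row, construct $w_1$ in the same way as $w_2$, using $t_0$ and $-\varepsilon$. Since domains are boxes, $H$ is defined on all of $[w_1,w_2]$. This gives a program of the required class with two solutions in $\mathcal V$. ∎

When arbitrary additive rewards are allowed, the gauges can be listed explicitly.

**Corollary 5.** *If $I=\mathbb R$, Theorem 4 remains true with the gauges of types 1–4 restricted, respectively, to*

$$1,\qquad\frac{1-e^{-kq}}k,\qquad\frac{1-e^{-kp}}k,\qquad\frac2k\,M_4\Big(\tanh\frac{kp}2,\ \tanh\frac{kq}2\Big).\tag{10}$$

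*Here $p=z-l$, $q=u-z$ and $k\geqslant0$, with limits taken at $k=0$.*

**Proof.** The proof of Theorem 4 shows that, under (ii), the appropriate case of Proposition 3 applies. On $\mathbb R$, every affine map with slope $\theta\in(0,1)$ is a circuit. Hence $m(y')\geqslant\theta m(y)$ and $Q(y')\leqslant\theta^{-r}Q(y)$ for all $y,y'$. Letting $\theta\to1$ shows that $m$, or $Q$, is constant.

We can therefore use the identity scale, or $-e^{-kt}$ for type 2, or $e^{kt}$ for types 3 and 4. Substitution in (1) gives (10). Conversely, all the functions in (10) are concave. For the last one, note that $M_4$ is concave and nondecreasing and that $\tanh$ is concave on $[0,\infty)$. ∎

### 2.6. Specifications without a gauge

A specification without a gauge can still generate many well-posed programs. The next result shows that recognizing uniqueness is then hard.

Call an aggregator *efficiently computable* if, on each compact subset of its domain, its value at a rational point can be found to $n$ bits in time polynomial in $n$ and the encoding length of the point.

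**Theorem 6.** *Suppose $\mathcal F$ contains the identity on $I$, its members are efficiently computable, and it admits no gauge. Consider finite, doubly strict maximization programs over $\mathcal F$ with rational data in binary. It is coNP-hard to decide whether the Bellman equation has exactly one solution in $\mathcal V$. It is NP-hard to approximate the greatest solution to within some fixed positive error.*

*Both statements hold with $\bar\beta$, the error and the number of states using a nonidentity aggregator depending only on $\mathcal F$.*

Chatterjee et al. (2024) prove related hardness results for linear systems with minima and maxima. Our reduction uses one concave quadratic term, as in Pardalos and Vavasis (1991). Its recursion is related to the decision processes of Melekopoglou and Condon (1994) and to the sawtooth approximation of a parabola in Yarotsky (2017).

**Proof.** We reduce from 3-SAT.

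*Step 1: a fixed tangency.* Take a circuit $g$ satisfying (9). By perturbation, assume that $t_0,t_3$ and all its weights and constants are rational, and that each convex combination puts positive weight on its constant.

Let $y$ maximize $(g(t)-t)/(t-t_1)$ over $(t_1,t_3]$. The maximum is positive and interior. So $g'(y)>1$, the tangent at $y$ passes through $(t_1,t_1)$, and $g$ lies below this tangent near $y$. As $g'''(y)\neq0$, we get $g''(y)<0$.

Move $y$ to a nearby rational point, keeping these two strict inequalities. The tangent now meets the diagonal at some $y'\in(t_0,t_3)$. Put $\theta=1/g'(y)$ and $\hat g=\theta g+(1-\theta)y'$. For some $b>0$,

$$\hat g(y+s)=y+s-bs^2+O(|s|^3),\qquad\hat g(t_0)>t_0,\qquad\hat g(t_3)<t_3 .$$

Since $\hat g'''<0$, the function $\hat g(t)-t$ has at most three zeros in $[t_0,t_3]$, counted with multiplicity. So it has exactly one zero $y_-$ other than $y$, with $y_-<y$ and $\hat g'(y_-)<1$. Nothing so far depends on the formula.

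*Step 2: encoding a formula.* Let the formula have $n$ variables and $\nu$ clauses. For an assignment $e\in\{\pm1\}^n$, set

$$p_n=\tfrac12,\qquad p_{j-1}=(1+e_jp_j)/2,\qquad p(e)=p_0 .$$

This is a bijection onto the odd multiples of $2^{-n-1}$ in $(0,1)$. For $u\in\mathbb R$, define $U_0=u$, $W_0=0$ and

$$U_j=\max\Big\{U_{j-1}-\tfrac32\,4^{-j},\ W_{j-1}+\tfrac12\,4^{-j}\Big\},\qquad W_j=\frac{U_{j-1}+W_{j-1}}2-\tfrac12\,4^{-j}.$$

Label the two options in the maximum $e_j=+1$ and $e_j=-1$. For either option and any $p\in[0,1]$, with $p'=(1+e_jp)/2$, direct expansion gives

$$pU_j+(1-p)W_j-\tfrac12\,4^{-j}p^2=p'U_{j-1}+(1-p')W_{j-1}-\tfrac12\,4^{-(j-1)}p'^2,$$

where $U_j$ is evaluated at that option. By induction,

$$\frac{U_n+W_n}2-\frac{4^{-n}}8=\max_e\Big\{p(e)u-\frac{p(e)^2}2\Big\}=\frac{u^2}2-\frac12\min_e\,(u-p(e))^2 .$$

This identity remains valid if an option is deleted and $e$ is restricted accordingly.

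For each literal, make a copy of the recursion with the option falsifying that literal deleted. For each clause, take the maximum of the outputs of its literals. The average over clauses is

$$c(u)=\frac{u^2}2-\frac1{2\nu}\sum_{\text{clauses }C}\ \min_{e\text{ satisfies }C}(u-p(e))^2 .$$

The function $c$ is 1-Lipschitz, with $|c(0)|\leqslant1$ and $c(u)\leqslant|u|$. If $e$ satisfies the formula, then $c(u)=u^2/2$ at $u=p(e)$.

If the formula is unsatisfiable, an assignment with $p(e)$ nearest to $u$ falsifies some clause. All other points $p(e')$ are at distance at least $2^{-n-1}$ from $u$. Hence, for all $u$,

$$c(u)\leqslant u^2/2-\zeta,\qquad\zeta=4^{-n-1}/(2\nu).$$

*Step 3: the program.* Put $\tau=2^{-n}\zeta/C_0$, where $C_0$ is a large integer independent of the formula. Introduce a root state with value $t=y+\tau u$. Add one state for each occurrence of a member of $\mathcal F$ in $g$, using the root as input.

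Treat the clause maxima as level $n+1$ of the recursion. Represent a quantity $Z$ at level $j$ by a state with value $y+2^{-j}\tau Z$. At level zero, use the root and the terminal payoff $y$. Each option at level $j$ is a convex combination from level $j-1$ plus a constant $\kappa$ with $|\kappa|\leqslant1$. Implement it by a lottery that follows this combination with probability $\frac12$ and otherwise pays $y+2^{1-j}\tau\kappa$. These states use the identity aggregator.

The root also uses the identity. With probability $\theta$ it follows the output combination of $g$. With probability $\omega=2^{n+2}b\tau$ it moves to a uniformly chosen clause state. Otherwise it pays $y''$, where

$$(1-\theta-\omega)y''=(1-\theta)y'-\omega y+b\tau^2\zeta .$$

For large $C_0$, all terminal payoffs lie in $I$, and all termination probabilities are bounded away from zero.

Use the bounds $t_0,t_3$ at the root and at the states from Step 2. At the finitely many states of $g$, choose fixed rational bounds with small strict margins, recursively as in Theorem 4. Since $\hat g(t_0)>t_0$, $\hat g(t_3)<t_3$ and $t_0<y<t_3$, the program is doubly strict for large $C_0$.

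The root value determines all other values. Solutions in $\mathcal V$ therefore correspond one-to-one to fixed points in $[t_0,t_3]$ of

$$R(t)=\hat g(t)+2b\tau^2c\big((t-y)/\tau\big)+b\tau^2\zeta .$$

To obtain rational data, approximate $\theta,y',b$ to within $\tau^3$. Finite differences of the $C^3$ function $g$ do this in polynomial time. The resulting change in $R$ has supremum norm and Lipschitz constant $O(\tau^3)$.

*Step 4: counting solutions.* Put $s=t-y=\tau u$. For $|s|\leqslant8\tau$,

$$R(t)-t=2b\tau^2\big(c(u)-u^2/2\big)+b\tau^2\zeta+O(\tau^3).\tag{11}$$

If the formula is satisfiable, (11) is positive at some $t>y$. Since $R(t_3)<t_3$, there is a fixed point above $y$.

If it is unsatisfiable, (11) is negative. For $|s|\geqslant8\tau$ within a small fixed neighborhood of $y$,

$$R(t)-t\leqslant-bs^2/2+2b\tau|s|+b\tau^2\zeta+O(\tau^3)<0 .$$

In both cases, $R-\hat g$ has supremum norm and Lipschitz constant $O(\tau)$. Hence $R$ has exactly one fixed point in a small fixed neighborhood of $y_-$, and none outside the neighborhoods of $y_-$ and $y$.

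The solution is therefore unique exactly when the formula is unsatisfiable. The greatest root value is below $(y_-+y)/2$ in that case and above $y$ otherwise. ∎

## 3. Applications

Throughout this section $I=\mathbb R$, so lotteries may carry rewards of either sign.

### 3.1. Nonlinear discounting

Suppose each $f\in\mathcal F$ has one argument, so that

$$H(x,a,v)=f_{x,a}\Big(r(x,a)+\beta_{x,a}\int v\,\mathrm dP_{x,a}\Big).$$

This is a form of the nonlinear discounting model of Bäuerle et al. (2021).

**Corollary 7.** *For a specification of one-argument aggregators with $I=\mathbb R$, every doubly strict program is well posed if and only if there is a $\kappa\geqslant0$ for which one of the following holds for all $f\in\mathcal F$, throughout their domains:*

$$\text{(T1) } f'\leqslant1,\qquad\text{(T2) } Nf\geqslant\kappa(f'-1),$$

$$\text{(T3) } Nf\leqslant-\kappa(f'-1),\qquad\text{(T4) } Sf\geqslant\kappa(f'^2-1).$$

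*For upper strict programs the condition is (T1) or (T2). For lower strict programs it is (T1) or (T3).*

**Proof.** For necessity, recall from Corollary 5 that $m$ or $Q$ is constant. A constant $m$ gives (T1). If $Q\equiv\kappa$, then (3) and (8) give $Df\geqslant\kappa(f'^r-1)$, which is (T2) or (T4). Reflection gives (T3).

For sufficiency, (T1) is (2) with $K=1$. Under (T2) or (T4), take the scale from Corollary 5 with $D\varphi=-\kappa$. Then (3) gives $DF\geqslant0$. So (2) holds, by convexity or by Lemma 1, for the corresponding gauge in (10). Reflection handles (T3). ∎

The functions $\tanh t$, $e^t$, $-e^{-t}$ and $\tan t$, the last on $(-\pi/2,\pi/2)$, pass (T1)–(T4) respectively. Each fails the other three tests. The function $2\tanh t$ passes none, so Theorem 6 applies to it together with the identity.

In Kreps and Porteus (1978), convexity of the aggregator expresses a preference for early resolution of uncertainty. The condition $Sf\geqslant0$ says that $(f')^{-1/2}$ is concave. It allows a preference for late resolution at low utility and early resolution at high utility, with no upper bound on $f'$. The same condition characterizes matrix monotonicity of order two (Donoghue, 1974).

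### 3.2. Epstein–Zin preferences

After the power transformation used by Ren and Stachurski (2021), the Epstein–Zin aggregator is

$$f(t)=(c+\delta t^\rho)^{1/\rho},\qquad t>0,$$

with $c,\delta>0$. Their parameter $\theta$ is $1/\rho$. Let $\mathcal F$ contain all these functions with $0<|\rho|\leqslant1$, together with their mirror images $-f(-t)$, which aggregate losses. A program over $\mathcal F$ can switch between gains and losses, vary $c,\delta,\rho$ with the state and action, and include additive rewards of either sign.

The Schwarzian derivative of $t^\rho$ is $(1-\rho^2)/(2t^2)$. Applying (3) to $f^\rho=c+\delta t^\rho$ gives

$$Sf(t)=\frac{1-\rho^2}{2t^2}\Big(1-\Big(\frac{tf'(t)}{f(t)}\Big)^2\Big)\geqslant0,$$

because $tf'/f=\delta t^\rho/(c+\delta t^\rho)\in(0,1)$. Mirror images also have $S\geqslant0$. By (T4), every doubly strict program over $\mathcal F$ is well posed.

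None of the other three principles gives this conclusion. With $\rho=\delta=\frac12$, we have $f(t)=c^2+c\sqrt t+t/4$. Its slope ranges over $(\frac14,\infty)$, and $Nf<0$ where the slope is one. So (T1) and (T2) fail, and the mirror image violates (T3). By Corollary 7 and Proposition 2, $\mathcal F$ admits no gauge of type 1, 2 or 3 in any scale.

### 3.3. Ambiguity aversion

Let $\psi:\mathbb R\to\mathbb R$ be $C^3$ with $\psi'>0$. Let $\mathcal F$ consist of the smooth ambiguity aggregators (Klibanoff et al., 2009)

$$f(z)=\psi^{-1}\Big(\sum_i\mu_i\psi(z_i)\Big),$$

where $\mu$ ranges over positive priors on finitely many models. Marinacci and Montrucchio (2010) use a nondecreasing coefficient $-\psi''/\psi'$ as a sufficient condition for such means to be nonexpansive. Here that condition is also necessary for uniqueness.

**Corollary 8.** *Every upper strict program over this $\mathcal F$ is well posed if and only if $-\psi''/\psi'$ is nondecreasing.*

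**Proof.** By Corollary 5, we need only consider the first two gauges in (10). Suppose the second is admitted. Put $u=z+c\mathbf 1$ in (2) and let $c\to\infty$. If $k>0$, we obtain $\sum_i\partial_if(z)\leqslant1$ directly. If $k=0$, the same conclusion follows from

$$f(u)-f(z)\leqslant c+\max_iz_i-\min_iz_i .$$

Thus well-posedness is equivalent to $\sum_i\partial_if\leqslant1$, that is, to $\sum_i\mu_i\psi'(z_i)\leqslant\psi'(f(z))$ for all $\mu$ and $z$. This says that $\psi'\circ\psi^{-1}$ is concave, or equivalently that $\psi''/\psi'$ is nonincreasing. ∎

## 4. Conclusion

For smooth, strictly increasing aggregators combined with lotteries, a uniform optimality theory for doubly strict programs has exactly four sources: nonexpansiveness, order convexity, order concavity and the cross-ratio condition. With only a strict upper solution, the first two remain, which gives a converse to the value convexity approach.

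The classification concerns whole specifications, and its necessity part uses arbitrary lotteries with terminal payoffs in $I$. It does not cover aggregators with kinks, restricted transition structures or unbounded values.

## References

Bäuerle, N., Jaśkiewicz, A., & Nowak, A. S. (2021). Stochastic dynamic programming with non-linear discounting. *Applied Mathematics & Optimization*, 84, 2819–2848.

Bertsekas, D. P. (2018). *Abstract dynamic programming* (2nd ed.). Athena Scientific.

Bessaga, C. (1959). On the converse of the Banach fixed-point principle. *Colloquium Mathematicum*, 7, 41–43.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85, 219–227.

Blackwell, D. (1965). Discounted dynamic programming. *Annals of Mathematical Statistics*, 36, 226–235.

Bloise, G., & Vailakis, Y. (2018). Convex dynamic programming with (bounded) recursive utility. *Journal of Economic Theory*, 173, 118–141.

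Borovička, J., & Stachurski, J. (2020). Necessary and sufficient conditions for existence and uniqueness of recursive utilities. *Journal of Finance*, 75, 1457–1493.

Chatterjee, K., Luo, R., Saona, R., & Svoboda, J. (2024). Linear equations with min and max operators: Computational complexity. arXiv:2412.12228.

de Melo, W., & van Strien, S. (1993). *One-dimensional dynamics*. Springer.

Donoghue, W. F. (1974). *Monotone matrix functions and analytic continuation*. Springer.

Du, Y. (1990). Fixed points of increasing operators in ordered Banach spaces and applications. *Applicable Analysis*, 38, 1–20.

Earle, C. J., & Hamilton, R. S. (1970). A fixed point theorem for holomorphic mappings. *Proceedings of Symposia in Pure Mathematics*, 16, 61–65.

Epstein, L. G., & Zin, S. E. (1989). Substitution, risk aversion, and the temporal behavior of consumption and asset returns: A theoretical framework. *Econometrica*, 57, 937–969.

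Jaśkiewicz, A., & Nowak, A. S. (2026). On the Bellman equation in recursive stochastic dynamic programming with the CES aggregator. arXiv:2607.23475.

Klibanoff, P., Marinacci, M., & Mukerji, S. (2009). Recursive smooth ambiguity preferences. *Journal of Economic Theory*, 144, 930–976.

Kreps, D. M., & Porteus, E. L. (1978). Temporal resolution of uncertainty and dynamic choice theory. *Econometrica*, 46, 185–200.

Marinacci, M., & Montrucchio, L. (2010). Unique solutions for stochastic recursive utilities. *Journal of Economic Theory*, 145, 1776–1804.

Melekopoglou, M., & Condon, A. (1994). On the complexity of the policy improvement algorithm for Markov decision processes. *ORSA Journal on Computing*, 6, 188–192.

Montrucchio, L., & Stanca, L. (2026). Uniqueness of recursive utility with unbounded consumption and non-expected utility. arXiv:2610.03157.

Pardalos, P. M., & Vavasis, S. A. (1991). Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1, 15–22.

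Peng, C., Stachurski, J., & Yang, J. (2026). Dynamic programming without contractivity. arXiv:2606.12777.

Ren, G., & Stachurski, J. (2021). Dynamic programming with value convexity. *Automatica*, 130, 109641.

Rota, G.-C., & Strang, G. (1960). A note on the joint spectral radius. *Indagationes Mathematicae*, 22, 379–381.

Sargent, T. J., & Stachurski, J. (2025). Dynamic programs on partially ordered sets. arXiv:2308.02148.

Stachurski, J., & Zhang, J. (2026). Isomorphic dynamic programs. arXiv:2605.22076.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 103–114.
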